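\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hi}{\mathcal H}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Rabi}{\mathrm{Rabi}}
\newcommand{\JC}{\mathrm{JC}}
\newcommand{\ms}[1]{\|#1\|_{\mathrm{ms}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Lower bounds on the control time of the Rabi model\\ driven through its bosonic mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rabi model, driven by a scalar field acting on the bosonic mode, is known to be approximately controllable near resonance for almost every coupling. We ask how much time this takes. Fix the frequencies and any nonzero coupling, and pick a target uniformly among the states with fewer than $n$ bosons. For every initial state we prove that, with probability exponentially close to one, no control produces a fixed positive overlap with the target before time $n^{7/8-o(1)}$ if the control amplitude is bounded, or before time $n^{9/16-o(1)}$ if it is unrestricted. In the Jaynes--Cummings approximation, unrestricted controls join any two states with fewer than $n$ bosons in time $O(\sqrt n)$. The counter-rotating terms therefore change the exponent of the control time, however weak the coupling is. We also construct unrestricted controls which, for most pairs of such states, produce an overlap bounded away from zero in time $O(n^{5/8})$. Hence the exponent $9/16$ in our overlap bound can be raised by at most $1/16$.
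\end{abstract}

\section{Introduction and description of the problem}

\subsection{The controlled Rabi model}

Let $\Hi=L^2(\R,\C)\otimes\C^2$, let $X$ and $P=-i\partial_x$ be position and momentum, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Omitting tensor signs, the system studied in this paper is
\begin{equation}\label{sys}
i\partial_t\psi=\big(H_\Rabi+u(t)X\big)\psi,\qquad
H_\Rabi=\frac\omega2(P^2+X^2)+\frac\Omega2\sigma_3+gX\sigma_1 .
\end{equation}
The parameters $\omega,\Omega>0$ and $g\neq0$ are fixed. The control $u$ is piecewise constant with values in a set $\mathcal U\subset\R$, and $\Upsilon^u_t$ denotes the propagator from time $0$ to time $t$.

Boscain, Mason, Panati and Sigalotti \cite{BMPS} proved that \eqref{sys}, with $\mathcal U=[0,\delta]$ and $\Omega$ close to $\omega$, is approximately controllable for almost every $g$. Their theorem contains no estimate of the time. Our aim is to find out how good such an estimate can possibly be.

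We measure the time against the number of bosons. Let $N=\frac12(P^2+X^2-1)$ and let $(\varphi_j)_{j\ge0}$ be the Hermite functions, so that $N\varphi_j=j\varphi_j$. Set
\[
\Hi_n=\mathrm{span}\{\varphi_0,\dots,\varphi_{n-1}\}\otimes\C^2 .
\]
We write $\Pi_n$ for the orthogonal projection on $\Hi_n$, $\Sph_n$ for the unit sphere of $\Hi_n$, and $\PP_n$ for the uniform probability on $\Sph_n$.

\subsection{The Jaynes--Cummings model and the square-root law}

A strong field can displace the oscillator at once, but it cannot deform it. The standard deviations of $X$ and $P$ grow at most linearly in time, uniformly in $u$ (see \eqref{energy} and Lemma~\ref{reduction}). A typical element of $\Sph_n$ occupies a disc of radius about $\sqrt n$ in phase space, so this suggests a control time of order $\sqrt n$.

That time is indeed sufficient if the counter-rotating terms are dropped, that is, if $H_\Rabi$ is replaced by the Jaynes--Cummings Hamiltonian
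\[
H_\JC=\frac\omega2(P^2+X^2)+\frac\Omega2\sigma_3+\frac g2(X\sigma_1-P\sigma_2).
\]

\begin{prop}\label{JC}
Let $g\ne0$. With $\mathcal U=\R$, the system $i\partial_t\psi=(H_\JC+uX)\psi$ can be steered from any $\psi_0\in\Sph_n$ arbitrarily close to any $\psi_1\in\Sph_n$, up to a phase, in time at most $2\pi\sqrt{2n}/|g|$.
\end{prop}

This is essentially the protocol of Law and Eberly \cite{LE}. It serves only for comparison, and its adaptation to a control acting on the boson is given in the Appendix. We shall see that the analogous statement for \eqref{sys} fails by a power of $n$.

\subsection{Related results}

Approximate controllability of the Jaynes--Cummings dynamics is studied in \cite{PP}, and the dependence of the rotating-wave error on the number of bosons in \cite{BFHL}. For scalar Schr\"odinger equations, Beauchard, Coron and Teismann \cite{BCT} showed that an unbounded dipolar control may still require a positive minimal time. Recent dimension-dependent estimates include the bounds of Chambrion and Mendico \cite{CM} for finite-dimensional systems with a random control operator, and the energy-growth bounds of Furches and Ortiz Marrero \cite{FO} for qubit--oscillator systems. For \eqref{sys}, energy growth leads to the order $\sqrt n$. We know of no larger lower bound, with or without a constraint on the amplitude.

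Our argument counts reachable states. Metric entropy was used by Shirikyan \cite{Sh} to disprove exact controllability, and Lloyd and Montangero \cite{LM} derived time bounds from the information carried by a pulse of limited bandwidth. Here the bandwidth is not limited, so the information has to be limited by the dynamics.

We borrow three ideas for this purpose. The first is Maurey's method of building nets by random sampling \cite{Pi}. The second is the unbiased sampling of a propagator along a Poisson process, used in quantum simulation by Granet and Dreyer \cite{GD}. The third is the link between Fourier restriction and Weyl transforms of measures, for which we refer to Luef and Samuelsen \cite{LS}.

\section{Control times for the Rabi model}

For unit vectors $\psi_0,\psi_1\in\Hi$, the best overlap that \eqref{sys} can produce within time $T$ is
\[
F_{\mathcal U}(T,\psi_0,\psi_1)=\sup\big\{|\langle\psi_1,\Upsilon^u_t\psi_0\rangle| \;:\; 0\le t\le T,\ u \text{ with values in }\mathcal U\big\}.
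\]
Our main theorem is a lower bound on the time needed to make it non-negligible.

\begin{theorem}\label{Tlower}
Fix $\omega,\Omega>0$ and $g\neq0$, and assume that either
\begin{itemize}
\item[(a)] $\mathcal U=[-\delta,\delta]$ for a fixed $\delta>0$, and $0<\alpha<7/8$; or
\item[(b)] $\mathcal U=\R$ and $0<\alpha<9/16$.
\end{itemize}
For every $\varepsilon\in(0,1)$ there is $n_0$ such that, for all $n\geq n_0$ and all unit vectors $\psi_0\in\Hi$,
\[
\PP_n\big\{\psi_1: F_{\mathcal U}(n^\alpha,\psi_0,\psi_1)>\varepsilon\big\}\le e^{-\varepsilon^2n/4}.
\]
\end{theorem}

Two unit vectors at distance at most $1$ have overlap at least $1/2$. By (a), any quantitative version of the theorem of \cite{BMPS} must therefore allow a time $n^{7/8-o(1)}$ for targets in $\Sph_n$. This is so even for an error equal to $1$, and even if the initial state is chosen freely in terms of $n$. By (b), removing the amplitude constraint does not restore the square-root law.

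The second theorem limits how far (b) can be strengthened.

\begin{theorem}\label{Tupper}
Fix $\omega,\Omega>0$ and $g\ne0$. There are $c,C>0$ such that, for all large $n$,
\[
(\PP_n\otimes\PP_n)\big\{(\psi_0,\psi_1): F_{\R}(Cn^{5/8},\psi_0,\psi_1)\ge c\big\}\ge1-e^{-cn}.
\]
\end{theorem}

Consider a typical pair in $\Sph_n\times\Sph_n$ and the time needed to obtain a small fixed overlap. The results above separate three regimes:
\begin{center}
\begin{tabular}{ll}
Jaynes--Cummings model, unbounded controls & at most $Cn^{1/2}$,\\
Rabi model, unbounded controls & between $n^{9/16-o(1)}$ and $Cn^{5/8}$,\\
Rabi model, bounded controls & at least $n^{7/8-o(1)}$.
\end{tabular}
\end{center}
We do not determine the exact exponent in the last two lines. Note also that the overlap in Theorem~\ref{Tupper} is a positive constant, which is not claimed to be close to $1$.

\section{A reduction and a sampling lemma}

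After rescaling time we may assume that $\omega=1$. We set $\mu=\Omega/2$. The letters $c,C$ denote positive constants that may depend on the fixed parameters and exponents, but not on $n$, on the control or on the states. We use the Weyl operators
\[
W(\zeta)=e^{i(\zeta_1X+\zeta_2P)},\qquad W(\zeta)W(\zeta')=e^{-\frac i2\zeta\wedge\zeta'}W(\zeta+\zeta'),
\]
where $\zeta\wedge\zeta'=\zeta_1\zeta_2'-\zeta_2\zeta_1'$. Their standard properties, including Moyal's identity and the coherent-state formulas used below, can be found in \cite{Fo}.

\subsection{Reduction to a bounded Hamiltonian}

Define
\[
\tau=\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad
\gamma(t)=2g(\sin t,-\cos t),\qquad G(t)=W(\gamma(t))\,\tau,\qquad \Lambda=e^{igP\sigma_1}.
\]
Thus $\tau$ is the raising matrix for $\sigma_1$, and $\sigma_3=\tau+\tau^*$. For a piecewise continuous complex function $w$, let $U_w(t,s)$ be the propagator of
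\[
H_w(t)=w(t)G(t)+\overline{w(t)}\,G(t)^* .
\]
Note that $H_w(t)^2=|w(t)|^2$. We call $w$ \emph{admissible} if $|w|\le\mu$. The Weyl relations give
\begin{equation}\label{cov}
W(\zeta)U_wW(\zeta)^*=U_{w^\zeta},\quad w^\zeta(t)=e^{i\gamma(t)\wedge\zeta}w(t),\qquad
e^{i\beta\sigma_1/2}U_we^{-i\beta\sigma_1/2}=U_{e^{i\beta}w}.
\end{equation}
Put $\|\psi\|_\Sigma=\|\psi\|+\|X\psi\|+\|P\psi\|$. For $Z\in\{X,P\}$ and admissible $w$ we have
\begin{equation}\label{energy}
\|[Z,G(t)]\|\le C,\qquad \|[Z,U_w(t,s)]\|\le C|t-s|,\qquad \|G'(t)\psi\|\le C\|\psi\|_\Sigma ,
\end{equation}
and likewise for $G^*$. The second bound follows from the first by Duhamel's formula.

Let $\mathcal D$ be the group of operators $W(\zeta)\Theta$, where $\Theta\in U(2)$ commutes with $\sigma_1$. The next lemma combines the usual displaced frame with the usual polaron transformation.

\begin{lemma}\label{reduction}
(i) For every control $u$ and every $t\ge0$ one can write
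\[
\Upsilon^u_t=\Lambda e^{-itN}U_w(t,0)D\Lambda^*,\qquad D\in\mathcal D,\quad w=\mu e^{i\theta},
\]
where $\theta$ is real and satisfies $\theta'''+\theta'=-2gu$ and $|\theta'|+|\theta''|\le C\int_0^t|u|$ on $[0,t]$.

(ii) If $T$ is a positive multiple of $2\pi$ and $w$ is admissible, then $\Lambda U_w(T,0)\Lambda^*$ is, up to phases, a strong limit of propagators $\Upsilon^u_T$ with $\mathcal U=\R$.
\end{lemma}

\begin{proof}
Solve $q'=p$, $p'=-q-u$, $\theta'=2gq$ with zero initial data. The substitution $\psi=W(p,-q)\tilde\psi$ turns the Hamiltonian of \eqref{sys} into $H_\Rabi+gq(t)\sigma_1$, up to a scalar. Since $\Lambda^*X\Lambda=X-g\sigma_1$, we also have $\Lambda^*H_\Rabi\Lambda=N+\mu(G(0)+G(0)^*)$, up to a scalar. Finally $e^{itN}G(0)e^{-itN}=G(t)$. Hence, up to a phase,
\begin{equation}\label{formula}
\Upsilon^u_t=W\big(p(t),-q(t)\big)\,\Lambda\, e^{-itN}e^{-i\theta(t)\sigma_1/2}\,U_{\mu e^{i\theta}}(t,0)\,\Lambda^* .
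\end{equation}
Conjugation by $\Lambda$ or by $e^{-itN}$ preserves $\mathcal D$ and the length of $\zeta$. Move the two factors of \eqref{formula} that belong to $\mathcal D$ to the right, using \eqref{cov}. This adds to $\theta$ a function $\beta+\gamma(\cdot)\wedge\zeta$ with $|\zeta|=|(q(t),p(t))|$. Since $|(q,p)|\le\int_0^t|u|$ on $[0,t]$, we obtain (i).

For (ii), first take $w=\mu e^{i\theta}$ with $\theta\in C_c^\infty(0,T)$. Approximate $-(\theta'''+\theta')/2g$ in $L^1$ by piecewise constant controls. The corresponding functions $q,p,\theta$ converge uniformly, and their limits vanish at $T$. So \eqref{formula} gives the claim for this $w$.

Every admissible $w$ is a weak-$*$ limit of such functions $w_j$. Indeed, each point of the disc is the midpoint of two points of the circle, and one can alternate rapidly between them and then smooth the phase. Now
\[
U_{w_j}(T,0)\psi-U_w(T,0)\psi=-i\int_0^TU_{w_j}(T,t)r_j'(t)\,dt,\qquad r_j(t)=\int_0^tH_{w_j-w}(s)U_w(s,0)\psi\,ds .
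\]
We have $r_j\to0$ uniformly, because $G(s)U_w(s,0)\psi$ and $G(s)^*U_w(s,0)\psi$ are continuous in $s$. An integration by parts concludes the proof.
\end{proof}

If further controls $u_2P+u_3\sigma_1$ are added to \eqref{sys}, formula \eqref{formula} remains valid with $q'=p+u_2$ and $\theta'=2gq+2u_3$. The proof of Theorem~\ref{Tlower}(b) uses only $|w|\le\mu$. It therefore covers these additional controls, and in particular the control $u(t)P$ proposed in \cite{BMPS}.

\subsection{A smooth cutoff}

For $R\geq2$ let $\chi=\E\,W(\zeta)$, where $\zeta$ is a centred Gaussian vector in $\R^2$ with covariance $R^{-2}I$. By rotation invariance $\chi$ is a function of $N$. From the Laguerre formula $\langle\varphi_j,W(\zeta)\varphi_j\rangle=e^{-|\zeta|^2/4}L_j(|\zeta|^2/2)$ one gets
$\chi=\frac{2R^2}{2R^2+1}\big(\frac{2R^2-1}{2R^2+1}\big)^N$. Consequently
\begin{equation}\label{chi}
0\le\chi\le e^{-N/R^2},\qquad 1-\chi\le (N+1)R^{-2},\qquad \|\chi\psi\|_\Sigma\le CR\|\psi\| .
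\end{equation}
By \eqref{cov},
\begin{equation}\label{comm}
[\chi,U_w]=\E\,(U_{w^\zeta}-U_w)W(\zeta).
\end{equation}

\begin{lemma}\label{orbit}
For every $\varepsilon>0$ and every unit vector $\phi$, the set $\{\chi D\phi:D\in\mathcal D\}$ contains an $\varepsilon$-net with at most $C_\varepsilon R^4$ elements.
\end{lemma}

\begin{proof}
The matrix $\Theta$ ranges over a two-dimensional torus containing the phases. So it is enough to cover the vectors $v(\zeta)=\chi W(\zeta)\phi$ up to phases. By \eqref{chi}, $\|\chi(W(\zeta')-1)\|\le CR|\zeta'|$, and hence $v$ is $CR$-Lipschitz up to phases. Moyal's identity and \eqref{chi} give $\int\|v(\zeta)\|^2d\zeta\le CR^2$. Therefore a maximal $(c\varepsilon/R)$-separated subset of $\{\|v\|\ge\varepsilon/4\}$ has at most $C_\varepsilon R^4$ points. The remaining vectors lie in a single ball of radius $\varepsilon/4$.
\end{proof}

\subsection{Sampling the propagator}

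The following lemma replaces a continuum of controls by a finite list of outcomes. It is important that the errors add in squares.

\begin{lemma}\label{sampling}
Let $J=[t_0,t_1]$ have length $B\le R$, let $w_0$ be admissible, and let $\|\psi\|\le1$ and $\|\psi\|_\Sigma\le R^2$. Let $0<b\le2\mu$ and $1\le\lambda\le R$ satisfy $b^2B\le\lambda$ and $\lambda B\ge2$. Then there is a set $\mathcal N\subset\Hi$, depending only on these data and with at most $R^{C\lambda B}$ elements, which has the following property.

For every admissible $w$ with $|w-w_0|\le b$ on $J$, every orthogonal projection $Q$ and every $y$ with $\|y\|\le1$, some $x\in\mathcal N$ satisfies
\begin{align}
\|Q(x-y)\|^2\le{}&\|Q(U_w(t_1,t_0)\psi-y)\|^2+\frac1\lambda\int_J\|QU_w(t_1,t)H_{w-w_0}(t)U_w(t,t_0)\psi\|^2dt\nonumber\\
&+2\Big(\frac{b^2B}\lambda\Big)^2+\frac C{\lambda B}+\frac CR.\label{samp}
\end{align}
\end{lemma}

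\begin{proof}
For $|z|\le b$ put $Y(s,z)=1-i\lambda^{-1}(zG(s)+\bar zG(s)^*)$. Its norm is at most $(1+b^2/\lambda^2)^{1/2}$. For $t_0<s_1<\dots<s_k<t_1$ and $|z_j|\le b$, consider the vector
\begin{equation}\label{product}
U_{w_0}(t_1,s_k)Y(s_k,z_k)U_{w_0}(s_k,s_{k-1})\cdots Y(s_1,z_1)U_{w_0}(s_1,t_0)\psi .
\end{equation}
Suppose that $k\le2\lambda B$. Every partial product then has norm at most $e$, and by \eqref{energy} its commutators with $X$ and $P$ have norm at most $CB$. So all intermediate vectors have $\Sigma$-norm at most $CR^2$, and \eqref{product} is $CR^2$-Lipschitz in each of its $3k$ real parameters. These parameters range over a convex set, and $k\le2R^2$. Hence the vectors \eqref{product} with $k\le2\lambda B$ admit a $(1/R)$-net $\mathcal N$ of the stated size.

Given $w$, let the $s_j$ be the points of a Poisson process $\pi$ of intensity $\lambda$ on $J$, and let $z_j=(w-w_0)(s_j)$. Denote by $\Psi(t)$ the product \eqref{product} stopped at time $t$. Differentiating between the jumps and adding the jumps, we find
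\[
d\big(U_w(t_1,t)\Psi(t)\big)=-\frac i\lambda\,U_w(t_1,t)H_{w-w_0}(t)\Psi(t-)\,(d\pi-\lambda\,dt).
\]
Moreover $\E\|\Psi(t)\|^2\le e^{b^2B/\lambda}\|\psi\|^2$. Thus $U_w(t_1,t)\Psi(t)$ is a square-integrable martingale, and
\[
\E\Psi(t)=U_w(t,t_0)\psi,\qquad \E\|\Psi(t)-\E\Psi(t)\|^2\le e^{b^2B/\lambda}-1\le 2b^2B/\lambda .
\]
The isometry for compensated Poisson integrals gives
\[
\E\|Q(\Psi(t_1)-y)\|^2=\|Q(U_w(t_1,t_0)\psi-y)\|^2+\frac1\lambda\int_J\E\|QU_w(t_1,t)H_{w-w_0}(t)\Psi(t)\|^2dt .
\]
Split $\Psi(t)$ into its mean and its fluctuation. The last expression is then bounded by the sum of the first three terms on the right of \eqref{samp}, and this sum is at most $7$.

By Chebyshev's inequality, $k\le2\lambda B$ with probability at least $1-1/(\lambda B)$. For some outcome in this event, $\|Q(\Psi(t_1)-y)\|^2$ therefore exceeds that sum by at most $14/(\lambda B)$. Replacing this outcome by the nearest point of $\mathcal N$ adds at most $C/R$.
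\end{proof}

\section{Proof of Theorem~\ref{Tlower}}

We shall cover the projection on $\Hi_n$ of the reachable set by $e^{o(n)}$ small balls. For bounded controls the phase $\theta$ is regular, and one application of Lemma~\ref{sampling} is enough (Subsection~\ref{s:bounded}). For unbounded controls $w$ has no regularity, and a single application gives nothing beyond $\sqrt n$. In Subsection~\ref{s:unbounded} we use the curvature of $\gamma$ to show that most of the sampling error lies in a subspace of small dimension, where it can be corrected.

Set $T=n^\alpha$. Take $R=n$ in case (a) and $R=(n\log n)^{1/2}$ in case (b). Let $\mathcal W$ be the set of functions $w$ produced by Lemma~\ref{reduction}(i) for $t\le T$ and controls with values in $\mathcal U$, each extended by zero after $t$. We shall prove:
\begin{quote}
$(\ast)$ For each $\varepsilon>0$, the set $\{\chi U_w(T,0)D\phi: w\in\mathcal W,\ D\in\mathcal D\}$ can be covered by $e^{o(n)}$ balls of radius $\varepsilon$, uniformly in the unit vector $\phi$.
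\end{quote}

Let us check that $(\ast)$ implies the theorem. We have $\|(N+1)\Lambda^*\Pi_n\|\le Cn$. By \eqref{chi} and Lemma~\ref{reduction},
\[
\Pi_n\Upsilon^u_t\psi_0=\Pi_n\Lambda e^{-itN}\,\chi U_w(T,0)D\Lambda^*\psi_0+O(n/R^2),
\]
and $n/R^2\to0$. The map $t\mapsto\Pi_n\Lambda e^{-itN}$ is $2\pi$-periodic and $Cn$-Lipschitz. So all the vectors $\Pi_n\Upsilon^u_t\psi_0$ lie within $\varepsilon/2$ of a set of $e^{o(n)}$ points of the unit ball of $\Hi_n$. For each such point $v$,
\[
\PP_n\{|\langle\psi_1,v\rangle|\ge\varepsilon/2\}\le(1-\varepsilon^2/4)^{2n-1},
\]
and a union bound gives the theorem.

\subsection{Case of bounded controls}\label{s:bounded}

By \eqref{comm}, $\|[\chi,U_w(T,0)]\|\le CT/R\to0$. In view of Lemma~\ref{orbit}, it is enough to cover $\{U_w(T,0)\psi:w\in\mathcal W\}$ for a fixed $\psi=\chi D\phi$.

Let $h=T^{-1/7}$. We may assume that the time $t$ at which $w$ is switched off is a multiple of $h$, since rounding it down changes $U_w(T,0)$ by at most $\mu h$. On each interval $[jh,(j+1)h]\subset[0,t]$,
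\[
\theta(s)=a_0+a_1\cos s+a_2\sin s-2g\int_{jh}^s\big(1-\cos(s-s')\big)u(s')\,ds' .
\]
The integral is $O(h^3)$, we have $|a_1|+|a_2|\le CT$, and $a_0$ matters only modulo $2\pi$. Round the three coefficients to multiples of $h^3$ on each interval. This gives an admissible $w_0$ with $|w-w_0|\le b:=Ch^3$, and $w_0$ belongs to a fixed family of at most $T^{CT/h}$ functions.

For each $w_0$ in the family, apply Lemma~\ref{sampling} with $J=[0,T]$, $\lambda=T^{1/7}\log T$, $Q=1$ and $y=U_w(T,0)\psi$. Since $b^2T/\lambda=C/\log T$, the right-hand side of \eqref{samp} tends to zero. The logarithm of the total number of points is $O(T^{8/7}\log^2n)$, which is $o(n)$ for $\alpha<7/8$. This proves $(\ast)$ in case (a).

\subsection{Case of unbounded controls}\label{s:unbounded}

\subsubsection{Step 1: A weighted estimate in phase space}

We need two classical theorems. Let $I_0$ be an interval of length one and let $p>4$. The restriction theorem for the circle \cite{Zy} implies that
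\[
w\longmapsto\int_{I_0}w(t)e^{iz\wedge\gamma(t)}dt
\]
is bounded from $L^4(I_0)$ to $L^p(\R^2,dz)$, uniformly in $I_0$. The Christ--Kiselev lemma \cite{CK} states that if a linear operator $A:L^q(I_0)\to L^p$ is bounded and $q<p$, then so is $w\mapsto\sup_t|A(w\mathbf 1_{(-\infty,t]})|$. For admissible $w$ we conclude that
\begin{equation}\label{restr}
\Big\|\sup_{I\subset I_0}|f_I|\Big\|_{L^p(\R^2)}\le C_p,\qquad\text{where}\quad f_I(z)=\int_Iw(t)e^{iz\wedge\gamma(t)}dt
\end{equation}
and the supremum is over subintervals.

Let $\mathcal Bv(z)=(2\pi)^{-1/2}\langle W(z)\varphi_0,v\rangle_{L^2(\R)}\in\C^2$ be the coherent-state transform. It is an isometry from $\Hi$ to $L^2(\R^2,\C^2)$, and
\begin{equation}\label{barg}
W(\zeta)=e^{|\zeta|^2/4}\,\mathcal B^*e^{iz\wedge\zeta}\mathcal B,\qquad |\mathcal BW(\zeta)v(z)|=|\mathcal Bv(z-\zeta)| .
\end{equation}
For a bounded function $\rho\geq0$ on $\R^2$ we write $\|v\|_\rho=\|\rho\,\mathcal Bv\|_{L^2}$.

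\begin{lemma}\label{weight}
Let $J=[t_0,t_1]$ have integer endpoints and length $B$, and let $L\ge1$ be an integer. Let $w$ be admissible and constant on each interval $[k/L,(k+1)/L)$. Then there is a function $\rho\ge0$ with
\begin{equation}\label{rho}
\begin{gathered}
\|\rho\|_{L^p}\le C_p\quad(4<p\le\infty),\\
\rho(z+y)\le(1+|y|)^3\rho(z),\qquad \rho(z)\le CL(1+|z|)^{-1/2},
\end{gathered}
\end{equation}
such that, for all $v\in\Hi$ and $t\in J$,
\begin{align}
\|U_w(t_0,t)H_w(t)U_w(t,t_1)v-H_w(t)v\|&\le CB\|v\|_\rho,\label{w1}\\
\|[\chi,U_w(t_1,t_0)]^*v\|&\le CB^2R^{-1}\|v\|_\rho.\label{w2}
\end{align}
\end{lemma}

\begin{proof}
Split $J$ into unit intervals $J_1,\dots,J_B$ and define
\[
\rho_j=(1+|\cdot|)^{-3}*\sup_{I\subset J_j}|f_I|,\qquad \rho=\Big(\frac1B\sum_{j=1}^B\rho_j^2\Big)^{1/2}.
\]
The first bound in \eqref{rho} follows from \eqref{restr} and the triangle inequality in $L^{p/2}$. The second is inherited from the convolution kernel. The third follows from van der Corput's estimate $|\int_Ie^{iz\wedge\gamma(t)}dt|\le C(1+|z|)^{-1/2}$, applied on each interval where $w$ is constant.

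The Fourier transform of $f_I$ is supported on the circle of radius $2|g|$. Hence $f_I$ equals its convolution with a fixed Schwartz function, and $|f_I|+|\nabla f_I|\le C\rho_j$ for $I\subset J_j$. Replacing $w$ by $w^\zeta$ translates $f_I$ by $\zeta$. Since $|\gamma|$ is constant, \eqref{barg} gives, for $I\subset J_j$,
\[
\Big\|\int_IH_w(t)v\,dt\Big\|\le C\|v\|_{\rho_j},\qquad
\Big\|\int_IH_{w^\zeta-w}(t)v\,dt\Big\|\le C|\zeta|(1+|\zeta|)^3\|v\|_{\rho_j}.
\]
Now let $\tilde w$ be any admissible function, let $s\in J$, and let $I\subset J$ be an interval. We integrate by parts on each $I\cap J_j$ and use $\sum_j\|v\|_{\rho_j}\le B\|v\|_\rho$. This yields
\begin{align}
\Big\|\int_IU_{\tilde w}(s,t)H_w(t)v\,dt\Big\|&\le CB\|v\|_\rho,\label{ibp1}\\
\Big\|\int_IU_{\tilde w}(s,t)H_{w^\zeta-w}(t)v\,dt\Big\|&\le CB|\zeta|(1+|\zeta|)^3\|v\|_\rho .\label{ibp2}
\end{align}
As $\partial_tU_w(s,t)=iU_w(s,t)H_w(t)$, the bound \eqref{ibp1} implies
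\begin{equation}\label{frozen}
\|U_w(s,t)v-v\|\le CB\|v\|_\rho\qquad(s,t\in J).
\end{equation}
By \eqref{barg} and \eqref{rho} we have $\|H_w(t)v\|_\rho\le C\|v\|_\rho$. Applying \eqref{frozen} to $v$ and to $H_w(t)v$ proves \eqref{w1}.

For \eqref{w2}, write
\[
\big(U_{w^\zeta}(t_0,t_1)-U_w(t_0,t_1)\big)v=i\int_JU_{w^\zeta}(t_0,t)H_{w^\zeta-w}(t)U_w(t,t_1)v\,dt .
\]
By \eqref{frozen}, replacing $U_w(t,t_1)v$ by $v$ costs at most $CB^2|\zeta|\,\|v\|_\rho$. What remains is bounded by \eqref{ibp2}. We conclude by averaging over $\zeta$ in the adjoint of \eqref{comm}.
\end{proof}

\subsubsection{Step 2: One block of time}

Since $\alpha<9/16$, we can fix $\eta\in(0,1/4)$ with $2\alpha<9/8-3\eta$. Set
\[
B=\lceil R^{1/8}\rceil,\qquad\lambda=R^{7/8},\qquad L=\lceil R^3\rceil,\qquad\nu=\lceil R^{2+\eta}\rceil,
\]
and let $\mathcal K$ be the closed unit ball of $\Hi_\nu$.

\begin{lemma}\label{block}
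Let $R$ be large, let $J=[t_0,t_1]$ have integer endpoints and length $B$, and let $\psi\in\mathcal K$. There is a set $\mathcal S(J,\psi)\subset\mathcal K$, with at most $\exp(R^{1+2\eta})$ elements, such that for every $w$ as in Lemma~\ref{weight} and every unit vector $\phi$, some $\psi'\in\mathcal S(J,\psi)$ satisfies
\[
\|\psi'-\chi U_w(t_1,t_0)\phi\|^2\le\|\psi-\chi\phi\|^2+C/R .
\]
\end{lemma}

\begin{proof}
We construct two subspaces, and then correct the sampling error on their sum.

\emph{The region where the control acts strongly.} Let $\rho$ be given by Lemma~\ref{weight}, and put
\[
\mathcal E=\{m\in\Z^2:\rho(m)>R^{-1/4}\}.
\]
By \eqref{rho}, $\sum_m\rho(m)^{4+4\eta}\le C$, so $|\mathcal E|\le CR^{1+\eta}$. By the last bound in \eqref{rho}, $\mathcal E$ lies in the disc of radius $R^7$. As $w$ varies, there are thus at most $\exp(CR^{1+\eta}\log R)$ possible sets $\mathcal E$.

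Let $k_0=\lceil\log R\rceil$ and $V_1=\sum_{m\in\mathcal E}W(m)\Hi_{k_0}$. Recall that $|\langle\varphi_k,W(z)\varphi_0\rangle|^2$ is the Poisson distribution in $k$ with mean $|z|^2/2$. A unit vector $v\perp V_1$ therefore satisfies $|\mathcal Bv|^2\le1/k_0!\le R^{-3}$ on the unit squares centred at the points of $\mathcal E$. Outside these squares $\rho\le CR^{-1/4}$, and $\rho$ is bounded everywhere. Hence
\begin{equation}\label{cold}
\|v\|_\rho\le CR^{-1/4}\|v\|\qquad(v\perp V_1).
\end{equation}

\emph{The directions produced at first order.} The curves $G(t)\psi$ and $G(t)^*\psi$ are $2\pi$-periodic. Their $l$-th derivatives have norm at most $C_l\nu^{l/2}$, because $\partial_t^lW(\gamma(t))$ is $W(\gamma(t))$ times a polynomial of degree $l$ in $X,P$ with bounded coefficients. Let $V_2$ be spanned by their Fourier coefficients of order at most $R^{1+\eta}$ in absolute value. The norms of the other coefficients sum to at most $C_lR^{1+\eta-l\eta/2}$. Choosing $l$ large, we get
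\begin{equation}\label{band}
\mathrm{dist}(H_w(t)\psi,V_2)\le C/R .
\end{equation}

\emph{Sampling and correction.} Let $V=V_1+V_2$, so that $\dim V\le CR^{1+\eta}\log R$. Let $Q$ be the orthogonal projection on $V^\perp$, and write $U=U_w(t_1,t_0)$. Testing against vectors of $V^\perp$ and using \eqref{w1}, \eqref{w2}, \eqref{cold} and \eqref{band}, we obtain
\begin{equation}\label{key}
\|QU_w(t_1,t)H_w(t)U_w(t,t_0)\psi\|\le CR^{-1/8},\qquad\|Q[\chi,U]\|\le C/R .
\end{equation}
Put $y=\chi U\phi$. The second bound gives $\|Q(U\psi-y)\|\le\|\psi-\chi\phi\|+C/R$.

Apply Lemma~\ref{sampling} with $w_0=0$ and $b=\mu$. By \eqref{key}, the integral term in \eqref{samp} is at most $C\lambda^{-1}BR^{-1/4}\le C/R$. The last three terms are also $O(1/R)$. So some $x\in\mathcal N$ satisfies
\[
\|Q(x-y)\|^2\le\|\psi-\chi\phi\|^2+C/R .
\]
Fix a $(1/R)$-net of the unit ball of $V$ with at most $(3R)^{2\dim V}$ points, and choose $x'$ in it within $1/R$ of $(1-Q)y$. Then $\|Qx+x'-y\|^2$ obeys the same bound, with a larger $C$.

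Let $\psi'$ be the point of $\mathcal K$ nearest to $Qx+x'$. Projection on a closed convex set is $1$-Lipschitz, and $\mathrm{dist}(y,\mathcal K)\le e^{-\nu/R^2}\le1/R$ by \eqref{chi}. Hence $\psi'$ satisfies the required inequality.

Given $J$ and $\psi$, the vector $\psi'$ is determined by the triple $(\mathcal E,x,x')$. The number of triples is at most $\exp(CR^{1+\eta}\log^2R)\le\exp(R^{1+2\eta})$.
\end{proof}

\subsubsection{Step 3: Concatenation of the blocks}

Let $M=\lceil T/B\rceil$ and $T'=MB$. Our choice of $\eta$ gives $M\le R^{1-3\eta}$ for large $n$. For $w\in\mathcal W$ we have $U_w(T,0)=U_w(T',0)$.

Let $\hat w$ be obtained by averaging $w$ over each interval $[k/L,(k+1)/L)$. For a unit vector $v$,
\[
\big(U_{\hat w}(0,T')-U_w(0,T')\big)\chi v=i\int_0^{T'}U_{\hat w}(0,t)H_{\hat w-w}(t)U_w(t,T')\chi v\,dt .
\]
By \eqref{energy} and \eqref{chi}, the map $t\mapsto U_{\hat w}(0,t)G(t)U_w(t,T')\chi v$ is $C(R+T')$-Lipschitz, and the same holds with $G^*$. Since $\hat w-w$ has mean zero on each small interval, taking adjoints gives
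\[
\|\chi(U_{\hat w}(T',0)-U_w(T',0))\|\le CT'(R+T')/L\longrightarrow0 .
\]
We may therefore replace $w$ by $\hat w$.

Apply $\Pi_\nu$ to the net of Lemma~\ref{orbit}. We obtain at most $C_\varepsilon R^4$ points of $\mathcal K$, one of which is within $\varepsilon+1/R$ of $\chi D\phi$. Starting from this point, apply Lemma~\ref{block} on the $M$ successive blocks, taking $U_{\hat w}(jB,0)D\phi$ as the unit vector on the block $[jB,(j+1)B]$. The final point has squared distance at most
\[
(\varepsilon+1/R)^2+CM/R=\varepsilon^2+o(1)
\]
from $\chi U_{\hat w}(T',0)D\phi$. The number of possible final points is at most
\[
C_\varepsilon R^4\exp(MR^{1+2\eta})\le C_\varepsilon R^4\exp(R^{2-\eta})=e^{o(n)} .
\]
As $\varepsilon$ is arbitrary, this proves $(\ast)$ in case (b), and with it Theorem~\ref{Tlower}. \qed

\section{Proof of Theorem~\ref{Tupper}}

We build a control from about $n$ random signs, in such a way that its first-order effect cancels. We then show that its second-order effect moves a random initial state in about $n$ essentially independent directions. In the last step the signs are correlated with the target.

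Set $\Gamma(t)=\Lambda(G(t)+G(t)^*)\Lambda^*$, which is a self-adjoint unitary. By Lemma~\ref{reduction}(ii) we may use, over a whole number of periods, the propagator of $w(t)\Gamma(t)$ for any real admissible $w$. With $\Delta=\Delta(t,s)=\gamma(t)-\gamma(s)$, the Weyl relations give
\begin{equation}\label{GG}
\Lambda^*\Gamma(t)\Gamma(s)\Lambda=e^{\frac i2\gamma(t)\wedge\gamma(s)}\big(W(\Delta)\tau\tau^*+W(-\Delta)\tau^*\tau\big).
\end{equation}

A large constant $K$ will be fixed in Step 2, and a small constant $\kappa\in(0,1)$ in Step 3. Put
\[
r=8\lceil K\sqrt n\rceil,\qquad h=2\pi/r,\qquad B=\lfloor\kappa^{1/2}r^{1/4}\rfloor,\qquad a=B\sqrt h .
\]
Thus $a^2\le2\pi\kappa r^{-1/2}$. Let $\mathcal J=[0,\pi/4)\cup[\pi,5\pi/4)$ and $\mathcal J'=\mathcal J+\pi/2$. Divide $\mathcal J$ into $r/4$ intervals $I_l$, and $\mathcal J'$ into $r/4$ intervals $I'_k$, all of length $h$.

\subsection{Step 1: A random control}

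For $1\le b\le r$ let $y_{bl}$ and $x_{bk}$ be independent uniform signs, and let $\psi_0$ be uniform on $\Sph_n$ and independent of them. Define $2\pi$-periodic functions by
\[
w_b=\mu\sum_ly_{bl}\mathbf 1_{I_l},\qquad w_b'=\mu\sum_kx_{bk}\mathbf 1_{I'_k}.
\]
In the $b$-th block the control $w$ equals successively $w_b,\ w_b',\ -w_b,\ -w_b'$, each for $B$ periods. The $r$ blocks take a total time $T=8\pi Br\le Cn^{5/8}$. Let $U_b$ be the propagator of block $b$, and set
\[
A_b=\int_0^{2\pi}w_b\Gamma\,dt,\qquad A_b'=\int_0^{2\pi}w_b'\Gamma\,dt,\qquad M_b=B^2[A_b,A_b'],\qquad\psi^b=U_b\cdots U_1\psi_0 .
\]
We claim that, with $C$ independent of $\kappa$,
\begin{equation}\label{expansion}
\Big(\E\Big\|\psi^r-\psi_0-\sum_{b=1}^rM_b\psi_0\Big\|^2\Big)^{1/2}\le C\kappa^2+o(1)\qquad(n\to\infty).
\end{equation}

For a random operator write $\ms A=\sup_{\|v\|=1}(\E\|Av\|^2)^{1/2}$. Expand $U_b=\sum_{j\geq0}(-i)^jS_j$ in its Dyson series. Let $\tilde w$ be the control of the block with its two minus signs removed. The expectation of a product of signs is $0$ or $1$, so
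\[
|\E\,w(t_1)\cdots w(t_m)|=\E\,\tilde w(t_1)\cdots\tilde w(t_m).
\]
Since $\|\Gamma\|=1$, Khintchine's inequality gives
\begin{equation}\label{dyson}
\ms{S_j}^2\le\frac1{j!^2}\,\E\Big(\int\tilde w\,dt\Big)^{2j}\le(Ca)^{2j}.
\end{equation}
By symmetry, $\E S_j=0$ for odd $j$.

By construction $S_1=0$, and therefore $S_2=\frac12\iint_{s<t}w(t)w(s)[\Gamma(t),\Gamma(s)]\,ds\,dt$. The pairs $s,t$ lying in different periods contribute $B^2[A_b',A_b]=-M_b$. Let $S$ be the contribution of the pairs lying in one given period. The argument for \eqref{dyson} gives $\ms S\le Ch$. Only pairs in the same interval of length $h$ contribute to $\E S$. Since $\gamma(t+\pi)=-\gamma(t)$, formula \eqref{GG} gives
\[
\big\|[\Gamma(t),\Gamma(s)]+[\Gamma(t+\pi),\Gamma(s+\pi)]\big\|\le C|t-s| .
\]
Pairing antipodal intervals, we get $\|\E S\|\le Crh^3\le Ch^2$.

Summing over the $4B$ periods and over $j\ge3$, we obtain $U_b=1+M_b+E_b$, where
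\[
\E M_b=0,\qquad\ms{M_b}\le Ca^2,\qquad\ms{E_b}\le C(Bh+a^3),\qquad\|\E E_b\|\le C(Bh^2+a^4).
\]
With our parameters this means
\[
\sqrt r\,\ms{M_b}\le C\kappa,\qquad \sqrt r\,\ms{E_b}=o(1),\qquad r\|\E E_b\|\le C\kappa^2+o(1).
\]
Now $\psi^b-\psi_0=\sum_{j\le b}(M_j+E_j)\psi^{j-1}$, and block $j$ is independent of $\psi^{j-1}$. Orthogonality of martingale increments gives $(\E\|\psi^b-\psi_0\|^2)^{1/2}\le C\kappa+o(1)$, uniformly in $b$. The vector in \eqref{expansion} equals
\[
\sum_bM_b(\psi^{b-1}-\psi_0)+\sum_b(E_b-\E E_b)\psi^{b-1}+\sum_b(\E E_b)\psi^{b-1}.
\]
Using orthogonality again for the first two sums, and the triangle inequality for the third, we obtain \eqref{expansion}.

\subsection{Step 2: The second-order term acts in many directions}

Let $v(t,s)=[\Gamma(t),\Gamma(s)]\psi_0$, and let $v_{lk}$ be its mean over $I_l\times I'_k$. Then
\begin{equation}\label{L}
\Pi_n\sum_bM_b\psi_0=\mu^2B^2h^2\mathcal Lx,\qquad\mathcal Lx=\sum_{b,k,l}x_{bk}\,y_{bl}\,\Pi_nv_{lk}.
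\end{equation}
We regard $\mathcal L$ as a real-linear map from $\R^d$, $d=r^2/4$, to $\Hi_n$ with the scalar product $\re\langle\cdot,\cdot\rangle$. It depends only on $\psi_0$ and $y$. Writing $\|\cdot\|_p$ for the Schatten norms, we show that
\begin{equation}\label{nuclear}
\E\|\mathcal L\|_1\ge cr^{5/2}.
\end{equation}

Let $m(\zeta)=\frac1n|\sum_{j<n}\langle\varphi_j,W(\zeta)\varphi_j\rangle|$. Moyal's identity gives $\int m^2=2\pi/n$. On $\mathcal J\times\mathcal J'$ the map $\Delta$ is at most two-to-one, and its Jacobian is $4g^2|\sin(t-s)|\ge2g^2$. Hence
\begin{equation}\label{push}
\iint_{\mathcal J\times\mathcal J'}m\big(j\Delta(t,s)+\zeta\big)^2\,dt\,ds\le C/n\qquad(\zeta\in\R^2,\ j=\pm1,\pm2).
\end{equation}
Say that an operator $A$ has \emph{type} $\zeta$ if on each eigenspace $\sigma_1=\pm1$ it is a phase times $W(\pm\zeta)$. Types add under products, and by \eqref{GG} the operator $\Gamma(t)\Gamma(s)$ has type $\Delta(t,s)$. If $A$ has type $\zeta$, the second-moment formula on the sphere gives
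\begin{equation}\label{moment}
\E|\langle\psi_0,A\psi_0\rangle|^2=\frac{|\tr\Pi_nA|^2+\tr(\Pi_nA\Pi_nA^*)}{2n(2n+1)}\le m(\zeta)^2+\frac1n .
\end{equation}
For $|\zeta|\le4|g|$ and $j<n$ we have $\|(N-j)W(\zeta)\varphi_j\|\le C\sqrt n$. For such $\zeta$ it follows that
\begin{equation}\label{leak}
\E\|(1-\Pi_n)A\psi_0\|^2\le\frac1n\sum_{j<n}\min\Big(1,\frac{Cn}{(n-j)^2}\Big)\le Cn^{-1/2}.
\end{equation}

We first bound $\|\mathcal L\|_2$ from below. We have
\[
\|v(t,s)\|^2=2-2\re\big\langle\psi_0,(\Gamma(t)\Gamma(s))^2\psi_0\big\rangle .
\]
By \eqref{push}, \eqref{moment} and \eqref{leak}, the mean of $\E\|\Pi_nv(t,s)\|^2$ over $\mathcal J\times\mathcal J'$ tends to $2$. By \eqref{energy}, $\|v(t,s)-v_{lk}\|\le Ch\sqrt n\le C/K$ on $I_l\times I_k'$. We fix $K$ so large that the mean of $\E\|\Pi_nv_{lk}\|^2$ over $l,k$ is at least $1$ for large $n$. Averaging over $y$, we get
\[
\E\|\mathcal L\|_2^2=r\sum_{l,k}\E\|\Pi_nv_{lk}\|^2\ge r^3/16 .
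\]

Next we bound $\|\mathcal L\|_4$ from above. Write $\mathcal Lx=\Pi_n\mathcal V(y^Tx)$, where $x,y$ are viewed as matrices and $\mathcal Vz=\sum z_{lk}v_{lk}$. By Jensen's inequality,
\[
\|\mathcal V\|_4^4\le\sum_{l,k,l',k'}|\langle v_{lk},v_{l'k'}\rangle|^2\le h^{-4}\int_{(\mathcal J\times\mathcal J')^2}|\langle v(t,s),v(t',s')\rangle|^2 .
\]
The last scalar product is a sum of four terms $\langle\psi_0,A\psi_0\rangle$, with $A$ of type $\pm\Delta(t,s)\pm\Delta(t',s')$. So \eqref{push} and \eqref{moment} give $\E\|\mathcal V\|_4^4\le Cr^4/n\le Cr^2$. The operator norm of the $r\times(r/4)$ sign matrix $y$ satisfies $\E\|y\|^4\le Cr^2$ \cite[Theorem 4.4.5]{Ve}, and $y$ is independent of $\psi_0$. Hence $\E\|\mathcal L\|_4^4\le Cr^4$.

H\"older's inequality $\E\|\mathcal L\|_2^2\le(\E\|\mathcal L\|_1)^{2/3}(\E\|\mathcal L\|_4^4)^{1/3}$ now gives \eqref{nuclear}.

\subsection{Step 3: Choice of the signs}

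Write $\mathcal L=O|\mathcal L|$, where $O:\R^d\to\Hi_n\oplus\R^d$ is the isometry that agrees with the polar factor of $\mathcal L$ on $(\ker\mathcal L)^\perp$ and sends $\ker\mathcal L$ identically into the second summand. Let $\xi=(\xi_1,\xi_2)$ be a standard Gaussian vector of the real space $\Hi_n\oplus\R^d$, independent of $(\psi_0,y)$. Define
\[
x=\mathrm{sign}(O^T\xi)\quad\text{(coordinatewise)},\qquad\psi_1=\xi_1/\|\xi_1\| .
\]
Given $(\psi_0,y)$, the coordinates of $x$ are independent uniform signs, so \eqref{expansion} applies. The pair $(\psi_0,\psi_1)$ has law $\PP_n\otimes\PP_n$ and is independent of $\|\xi_1\|$. Moreover $\E\|\xi_1\|^2=4n$, $\E\langle\xi_1,\psi_0\rangle=0$, and
\[
\E\re\langle\xi_1,\mathcal Lx\rangle=\E\big\langle O^T\xi,|\mathcal L|x\big\rangle=\sqrt{2/\pi}\;\E\|\mathcal L\|_1 .
\]
For large $n$ we have $B^2h^2r^{5/2}\ge c\kappa\sqrt n$. Combining \eqref{expansion}, \eqref{L} and \eqref{nuclear} with the Cauchy--Schwarz inequality, we obtain
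\[
\E\re\langle\xi_1,\psi^r\rangle\ge\big(c\kappa-C\kappa^2-o(1)\big)\sqrt n ,
\]
with $c$ and $C$ independent of $\kappa$. We fix $\kappa<\min(1,c/2C)$.

By Lemma~\ref{reduction}(ii), $\re\langle\xi_1,\psi^r\rangle\le\|\xi_1\|\,F_\R(T,\psi_0,\psi_1)$ for every outcome. It follows that $\E F_\R(T,\psi_0,\psi_1)\ge c'$ for some $c'>0$ and all large $n$. The function $F_\R(T,\cdot,\cdot)$ is $1$-Lipschitz in each state. Concentration of measure on the sphere \cite[Theorem 5.1.4]{Ve}, applied to each state in turn, shows that it is at least $c'/2$ outside a set of probability $e^{-c''n}$, for some $c''>0$. This proves Theorem~\ref{Tupper}. \qed

\section*{Appendix: the Law--Eberly protocol with a bosonic control}

We prove Proposition~\ref{JC}. Call a unitary \emph{instantaneous} if, up to phases, it is a strong limit of propagators of $H_\JC+uX$ whose durations tend to zero. Products of instantaneous unitaries are instantaneous. All the limits below follow from convergence of the generators on the Schwartz space, which is a common core.

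The control $u=s/\epsilon$, applied for a time $\epsilon\to0$, shows that $e^{-isX}$ is instantaneous for every $s\in\R$. Conjugating $e^{-i\epsilon H_\JC}$ by $e^{isX/\epsilon}$ shows the same for
\[
Z_s=e^{-is(\omega P-g\sigma_2/2)} .
\]
For $s\in(4\pi/g)\Z$ the operator $Z_s$ is a pure translation. Conjugating $e^{-i\epsilon H_\JC}$ by such translations, of length proportional to $1/\epsilon$, yields $e^{-is(\omega X+g\sigma_1/2)}$ for every $s$. Hence all rotations generated by $\sigma_1$ are instantaneous. Since $Z_s\sigma_1Z_{-s}\sigma_1=e^{isg\sigma_2}$, so is every spin rotation. By Trotter's formula we can then add any multiple of $\sigma_3$ to the drift at no cost in time, and we may assume $\Omega=\omega$.

Let $e_+,e_-$ be the canonical basis of $\C^2$. For $k\geq1$ the plane spanned by $\varphi_k\otimes e_-$ and $\varphi_{k-1}\otimes e_+$ is invariant under $H_\JC$. On it, $H_\JC$ is a scalar plus an off-diagonal matrix with entries $g\sqrt{k/2}$. The vector $\varphi_0\otimes e_-$ is an eigenvector.

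Take a state in $\Hi_{k+1}$. A spin rotation removes its component along $\varphi_k\otimes e_+$. A $\sigma_3$-rotation, followed by free evolution for a time at most $\pi/(|g|\sqrt{2k})$, then removes its component along $\varphi_k\otimes e_-$. The state now lies in $\Hi_k$. Iterating, we steer any element of $\Sph_n$ arbitrarily close to $\varphi_0\otimes e_-$, up to a phase, in time less than $\pi\sqrt{2n}/|g|$.

Finally, $H_\JC+uX$ commutes with complex conjugation. A control that steers $\overline{\psi_1}$ close to $\varphi_0\otimes e_-$ therefore, when run backwards, steers $\varphi_0\otimes e_-$ close to $\psi_1$. Concatenating the two transfers proves the proposition. \qed

\begin{thebibliography}{99}

\bibitem{BCT} K.~Beauchard, J.-M.~Coron, and H.~Teismann. Minimal time for the bilinear control of Schr\"odinger equations. arXiv:1401.6828, 2014.

\bibitem{BMPS} U.~Boscain, P.~Mason, G.~Panati, and M.~Sigalotti. Controllability of spin-boson systems. arXiv:1503.05937, 2015.

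\bibitem{BFHL} D.~Burgarth, P.~Facchi, R.~Hillier, and M.~Ligab\`o. Taming the rotating wave approximation. \emph{Quantum}, 8:1262, 2024.

\bibitem{CM} T.~Chambrion and C.~Mendico. Vanishing control times for single-input bilinear quantum systems under rapid drift spectral growth. arXiv:2611.12502, 2026.

\bibitem{CK} M.~Christ and A.~Kiselev. Maximal functions associated to filtrations. \emph{J. Funct. Anal.}, 179:409--425, 2001.

\bibitem{Fo} G.~B.~Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

\bibitem{FO} J.~Furches and C.~Ortiz Marrero. The resource cost of qubit-to-oscillator state transfer in hybrid quantum processors. arXiv:2612.37973, 2026.

\bibitem{GD} E.~Granet and H.~Dreyer. Continuous Hamiltonian dynamics on digital quantum computers without discretization error. arXiv:2308.03694, 2023.

\bibitem{LE} C.~K.~Law and J.~H.~Eberly. Arbitrary control of a quantum electromagnetic field. \emph{Phys. Rev. Lett.}, 76:1055--1058, 1996.

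\bibitem{LM} S.~Lloyd and S.~Montangero. Information theoretical analysis of quantum optimal control. \emph{Phys. Rev. Lett.}, 113:010502, 2014.

\bibitem{LS} F.~Luef and H.~J.~Samuelsen. Fourier restriction for Schatten class operators and functions on phase space. arXiv:2407.16259, 2024.

\bibitem{PP} L.~Pinna and G.~Panati. Approximate controllability of the Jaynes--Cummings dynamics. arXiv:1712.05666, 2017.

\bibitem{Pi} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5, \'Ecole Polytechnique.

\bibitem{Sh} A.~Shirikyan. Euler equations are not exactly controllable by a finite-dimensional external force. \emph{Physica D}, 237:1317--1323, 2008.

\bibitem{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Zy} A.~Zygmund. On Fourier coefficients and transforms of functions of two variables. \emph{Studia Math.}, 50:189--201, 1974.

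\end{thebibliography}

\end{document}
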